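# Maia: Polynomial-Time Federated Learning of Bounded-Size ReLU Subnetworks from Logarithmically Many Gaussian Samples per Client

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pruning-based federated learning (FL) gives every client its own subnetwork of a shared base network. Its premise is that a client with too little data to learn alone can still succeed, because each of its channels is also used by others. We prove this premise for regression with standard Gaussian inputs, independent additive noise, and subnetworks of bounded size and bounded weights. Suppose that each client's target keeps at most $k$ neurons of an unknown deep ReLU network with $d$ inputs and $n$ first-layer channels. The channels may be arbitrarily correlated, and the masks may follow any distribution. We present Maia, a protocol that reaches squared error $\varepsilon$ with probability $1-\delta$ from $C\log(2n/\delta)$ samples per client, independently of $d$. It uses $C(nd/\delta)^{O(1)}$ clients and real arithmetic operations. The exponent is absolute, although there may be about $n^k$ different masks. The factor $C$ depends only on $k$ and $\varepsilon$ and is not explicit. Maia outputs one base network, which a new client personalizes solely by deleting neurons. The logarithmic dependence on $n$ is optimal, whereas a client learning alone needs $\Omega(d)$ samples. The main tool is a polynomial-time denoiser for arbitrary populations of bounded vectors observed under noise of bounded covariance.

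## CCS CONCEPTS

• **Theory of computation** → **Machine learning theory**; • **Computing methodologies** → **Distributed algorithms**.

## KEYWORDS

Federated learning, Structured pruning, Personalization, Sample complexity, ReLU networks

## 1 INTRODUCTION

A mobile device rarely holds enough data to train a neural network, and its task rarely coincides with those of other devices. Hermes [1] addresses both difficulties through structured pruning. Each device keeps a small subnetwork of a common base network, and the server averages parameters only where subnetworks overlap. The reported accuracy remains high with as few as five samples per class.

This suggests that a client does not need peers with the same task. It should be enough that each part of its model is used by some peers. The analysis of Hermes assumes strongly convex losses and does not address local sample sizes. We therefore ask: *can an efficient protocol turn the overlap of unknown subnetworks into a saving of local data, and how large is the saving?*

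**Status Quo and Limitations.** Let the base network have $d$ inputs and $n$ first-layer channels, and let each client keep $k$ neurons. Existing guarantees follow four routes.

1. *Standalone learning* handles small deep ReLU networks under Gaussian inputs [5, 6], but needs $\Omega(d)$ samples from the client.
2. *Representation learning* finds a common subspace [8, 9]. Here that subspace can have dimension $\min(n,d)$, and knowing only the subspace leaves a local sample requirement of that order.
3. *Mixture methods* run in time polynomial in the number of client types [10–15]. Here there can be about $n^k$ types.
4. *Statistical analyses* cover shared dictionaries and shared modules [17, 18], but require the solution of a nonconvex risk minimization.

**Challenges and Our Solutions.** We propose Maia, which faces two challenges. (i) With $O(\log n)$ samples, the noise in a local statistic can be far larger than its signal, and the server does not know whose statistics to combine. (ii) A deep subnetwork is not a sum of its channels, so some channels may become visible only after others have been found.

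For the first challenge, the server learns a compressed high-order moment tensor of the population. It contracts this tensor with a client's noisy statistics, one slot at a time. If the client shares a direction with enough others, then with high probability one of the intermediate tensors exposes a direction correlated with its signal.

For the second challenge, clients grow their subnetworks in stages. At each stage, a filtered second moment detects what a client has not yet learned. The server denoises these matrices and extracts a short list of channels for the whole population.

**Theoretical Results.** Assume standard Gaussian inputs, bounded weights, and independent additive noise of bounded variance. Fix $k$, the accuracy, and the failure probability.

- Maia needs $O(\log n)$ samples per client and $(nd)^{O(1)}$ clients and time, with an exponent independent of $k$ and the accuracy. Its base network has $O(n)$ neurons, and each client keeps $O(1)$ of them (Theorem 2). The hidden constants are not explicit.
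- The same guarantee holds with $O(\log(2/\pi))$ samples for the clients whose channels are each kept by a fraction $\pi$ of the population, however wide the base is (Corollary 1).
- For $n\le e^{d/16}$, every method needs $\Omega(\log n)$ samples per client, even if it knows the base (Theorem 3).

**Summary of Contributions.** We know of no earlier algorithm with a fixed polynomial exponent that learns overlapping deep subnetworks from a dimension-free number of noisy samples per client. The denoiser (Theorem 1) is a separate contribution. It needs no Gaussianity, clusters, or separation, and it is polynomial in all its parameters.

## 2 BACKGROUND AND MOTIVATION

### 2.1 Background on Federated Subnetworks

Let $A\in\mathbb R^{n\times d}$ be the first-layer matrix of a ReLU base network. Structured pruning keeps a set $S$ of its rows and some neurons of the later layers. The resulting subnetwork computes

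$$f(x)=\varphi(A_Sx),$$

where $\varphi$ is a small ReLU network. Following the lottery ticket terminology of [1, 2], we call it a *ticket*. Neither $A$, $S$, nor $\varphi$ is known to any participant.

### 2.2 Clusters and Subspaces Miss the Overlap

Suppose that the rows of $A$ are orthonormal and $S$ is a uniformly random set of size $k$. Among $N$ clients, a repeated mask has probability at most $N^2/\binom nk$. If $N$ is a fixed polynomial in $n$ and $k$ is a large constant, there are no clusters of identical clients to find. The common subspace has dimension $n$. Nevertheless, every channel is used by about $Nk/n$ clients.

### 2.3 Noise Bottleneck

The average of $m$ observations in $\mathbb R^D$ with unit covariance has error about $\sqrt{D/m}$. It is accurate along any one fixed direction, but its own direction is almost pure noise when $m\ll D$. It therefore cannot serve as a channel. We need an estimate that stays accurate along fixed directions and has *bounded norm*.

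## 3 DESIGN OF MAIA

### 3.1 Overview

Maia runs in $T$ stages. In stage $i$, the server publishes a list $\mathcal L_i$ of unit vectors, and each client keeps at most one of them. The list is learned from fresh clients that have already passed through the earlier stages. Finally, each client chooses a small output network. Every step uses fresh local samples.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The operator norm is $\|\cdot\|_{\rm op}$, and the Gaussian $L^2$ norm is $\|\cdot\|_2$. Scalar means are estimated by the median of means. For $Q$ variables of variance at most one, $O(\eta^{-2}\log(2Q/\beta))$ samples give all means within $\eta$, with probability $1-\beta$. The parameters below are fixed in the appendices.

### 3.2 Grow a Subnetwork from Local Samples

Suppose that a client has kept $b_1,\dots,b_r$, spanning a subspace $V$. Let $\Pi$ be the projection onto $V^\perp$. Let $x_V\in\mathbb R^T$ list the coordinates of $x$ in an orthonormal basis of $V$, padded with zeros. A *filter* is a function

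$$\psi=\cos(\langle\omega,x_V\rangle+\lambda y+\vartheta),\qquad \|(\omega,\lambda)\|\le1,\quad \vartheta\in\{0,\pi/2\}.$$

Restricting $(\omega,\lambda)$ to a finite net gives a set $\Psi$ of filters. Define

$$Z_\psi=\frac{\psi}{\sqrt2}\,(\Pi xx^\top\Pi-\Pi),\qquad G_\psi=\mathbb E Z_\psi, \tag{1}$$

where the expectation is over one fresh sample of this client.

In stage $i$, the client estimates $b'^\top G_\psi b$ within $\rho$ for all $\psi\in\Psi$ and $b,b'\in\mathcal L_i$. If some estimate has magnitude at least $2\rho$, it keeps the corresponding $b$. Otherwise it stops growing permanently.

Let $q(x)\in\mathbb R^T$ list the values $\langle b_i,x\rangle$, padded with zeros. The client selects a network $F$ from a fixed finite set $\mathcal F$ of one-hidden-layer ReLU networks, and predicts $\hat f(x)=F(q(x))$.

All these predictors are subnetworks of one base network. Its first layer contains $\mathrm{ReLU}(\pm\langle b,x\rangle)$ for every stage $i$ and $b\in\mathcal L_i$. Its second layer contains the hidden neurons of all members of $\mathcal F$, with their output weights. A neuron $\mathrm{ReLU}(\langle w,q\rangle+c)$ receives weights $\pm w_i$ from each pair of stage $i$. Keeping the selected pairs and the neurons of $F$ computes exactly $\hat f$.

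### 3.3 Denoising Aggregation

A *source* in $\mathbb R^D$ is a distribution over clients in which each client has a vector $g$ with $\|g\|\le1$. Given the client, its observations $Z$ are i.i.d., with mean $g$ and covariance at most $I$. The noise law may depend on the client.

The denoiser starts from $\hat g=0$ and takes at most $K$ steps. Write $r=(g-\hat g)/2$ for the current residual. For each step, the server first learns a compressed estimate $\widehat M$ of the population tensor $\mathbb E\,r^{\otimes t}$. It does so from fresh clients that have run the earlier steps. A client's step is then as follows.

1. Form $z_1,\dots,z_t$. Each is an average of $\lceil s^{-2}\rceil$ copies of $(Z-\hat g)/2$, plus independent $N(0,s^2I)$ noise.
2. For $0\le j<t$, view the contraction $Y_j=\widehat M(z_1,\dots,z_j,\cdot,\dots,\cdot)$ as a $D\times D^{t-j-1}$ matrix. Set $\Sigma_j=Y_jY_j^\top/\|Y_j\|^2$, or $\Sigma_j=0$ if $Y_j=0$.
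3. From an orthonormal eigenbasis of each $\Sigma_j$, take the vectors with eigenvalue at least $s^2/2$, with both signs. Estimate $\langle v,r\rangle$ within $s/8$ for each such candidate $v$.
4. If some estimate is at least $3s/8$, replace $\hat g$ by the projection of $\hat g+sv/2$ onto the unit ball. Otherwise stop permanently.

**Algorithm 1: Training Algorithm of Maia.**

> **Server:** for each stage $i=1,\dots,T$:
>
> 1. Draw fresh clients and let them run **Prune** on $\mathcal L_1,\dots,\mathcal L_{i-1}$.
> 2. For each $\psi\in\Psi$, and at each of two accuracy levels, train a denoiser for the source (1).
> 3. Apply each denoiser to further fresh clients, called *anchors*.
> 4. Let $\mathcal L_i$ contain the leading right singular vectors of their denoised matrices.
>
> **Prune:** run the test of §3.2 on each available list in order. Once all lists are available, select $F\in\mathcal F$ and delete all unselected neurons.

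## 4 THEORETICAL ANALYSIS

### 4.1 Notations and Terminologies

A client is a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, and a population is a distribution over clients. Running time counts real arithmetic operations. We allow Gaussian sampling, evaluation of cosines, and exact eigendecomposition at polynomial cost.

Let $\mathcal N_k$ be the set of functions $\mathbb R^k\to\mathbb R$ computed by feed-forward networks with at most $k$ ReLU neurons and an affine output, with all weights and biases in $[-k,k]$. Any acyclic wiring is allowed.

**Definition 1.** Let $A$ have rows $a_1,\dots,a_n$ of norm at most one. A client is a *$k$-ticket of $A$* if

$$y=f(x)+\xi,\qquad f(x)=\varphi(A_Sx).$$

Here $S$ lists $k$ rows, with repetition allowed, and $\varphi\in\mathcal N_k$. The noise $\xi$ is independent of $x$, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1$.

The list $S$, the network $\varphi$, and the noise law may vary arbitrarily across clients. In particular, the later layers need not be shared.

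### 4.2 Sample Complexity Analysis

We first analyze the aggregation.

**Theorem 1.** *Let $\tau,\alpha\in(0,1/2]$. For every source in $\mathbb R^D$, the denoiser can be trained and run with $(2D/(\tau\alpha))^{O(1)}$ clients and operations, using $\tau^{-O(1)}\log(1/\alpha)$ observations per client. On a fresh client, its output satisfies $\|\hat g\|\le1$ and*

$$\mathbb E_{\rm training}\ \sup_{\|a\|\le1}\ \Pr\big[\,|\langle a,g-\hat g\rangle|>\tau\ \big|\ {\rm training}\big]\le\alpha .$$

*Proof.* See Appendix A. □

**Remark 1.** The theorem makes client similarity measurable. For two independent clients,
$$\langle g,g'\rangle-\langle\hat g,\hat g'\rangle=\langle g-\hat g,g'\rangle+\langle\hat g,g'-\hat g'\rangle .$$
This has magnitude at most $2\tau$ with probability at least $1-2\alpha$. The number of local observations does not depend on $D$.

The main theorem uses one assumption on the population.

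**Assumption 1.** *Clients are drawn independently. Each client's samples are i.i.d., with $x\sim N(0,I_d)$.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $k\ge1$ and $\varepsilon\in(0,1)$, there is $C=C(k,\varepsilon)$ such that, for all $n,d\ge1$, all $\delta\in(0,1/2)$, and every population satisfying Assumption 1:*

1. *Maia uses at most $C(2nd/\delta)^c$ clients and operations, for training and for pruning.*
2. *Every training client and every new client uses at most $C\log(2n/\delta)$ samples.*
3. *The learned base has at most $Cn/\delta$ neurons. A new client keeps at most $C$ of them and changes no weight.*
4. *For every matrix $A$ with $n$ rows of norm at most one,*
$$\Pr\big[\text{the new client is a $k$-ticket of $A$ and }\|\hat f-f\|_2^2>\varepsilon\big]\le\delta .$$

*The probability is over training, the new client, and its samples.*

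*Proof.* See Appendices B and C. □

**Remark 2.** If all clients are tickets of $A$, an expected fraction $1-\delta$ of them succeeds. The theorem also allows any fraction of the clients to follow arbitrary label distributions. The rows of $A$ may be linearly dependent or nearly equal, and $A$ need not be identifiable.

**Corollary 1.** *Under Assumption 1, let the clients be $k$-tickets of a base of any finite width. Call a client $\pi$-overlapping if each of its first-layer channels is kept by at least a fraction $\pi$ of the population. With $C\log(2k/(\pi\delta))$ samples per client and $C(2kd/(\pi\delta))^c$ clients and operations, the probability that a new client is $\pi$-overlapping and has squared error above $\varepsilon$ is at most $\delta$.*

*Proof.* The probabilities of keeping the individual channels sum to at most $k$. So at most $k/\pi$ channels have probability at least $\pi$. Apply Theorem 2 to these rows. □

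The logarithm cannot be removed.

**Theorem 3.** *For $4\le n\le e^{d/16}$, there is a population of $1$-tickets of an $n$-row matrix, satisfying Assumption 1, with the following property. Any method that reaches squared error $1/20$ with probability at least $1/2$ needs at least $2\ln(n/4)$ samples from the new client, even if it knows the population.*

*Proof.* See Appendix D. □

**Remark 3.** In this population $\pi=1/n$, so Corollary 1 also has the right dependence on $\pi$. Taking $n$ exponential in $d$ shows that a standalone learner for all unit-norm neurons needs $\Omega(d)$ samples. The same argument applies inside any known subspace.

## 5 DISCUSSION

**Scope of Maia.** The constant $C(k,\varepsilon)$ comes partly from compactness, and we give no explicit bound on it. A running time polynomial in the network size is not expected, since learning a single network with two hidden layers under Gaussian inputs is hard under cryptographic assumptions [21]. Theorem 2 covers heterogeneous regression functions with a common input law. It does not cover classification or client-specific input distributions.

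**Relation to Hermes.** Maia produces the kind of output that Hermes aims for: one base network and a structured mask per client. Its pruning and aggregation rules are different, so our theorems do not analyze magnitude pruning or overlap-only averaging. The learned base reproduces the clients' functions, but need not reproduce the original weights. We make no claim about privacy or practical running time.

## 6 RELATED WORK

**Personalization by Subnetworks.** Client-specific masks are used in [1–4], and the link between similar data and overlapping masks is observed empirically in [3]. Maurer et al. [17] and Li and Oymak [18] prove generalization bounds for shared dictionaries and pathways. Bhaskara and Tai [16] learn dictionaries without incoherence from fully observed vectors. The packing argument in Lemma 6 is adapted from theirs.

**Learning Mixtures from Small Batches.** Kong et al. [10] and Diakonikolas et al. [11] trade batch size against moment order in linear regression. For components of weight $\alpha$, the latter work runs in polynomial time with batches of size $\alpha^{-\gamma}$, for any constant $\gamma>0$. It also tolerates adversarial batches, which we do not. Implicit moment estimation is due to Liu and Li [12] and was generalized by Diakonikolas and Kane [13]. Recent applications include [14, 15]. Lemma 1 adapts that technique, in tensor-train form [19], with a trace bound replacing the number of components. Our main new step is Lemma 2, which extracts a direction from a single client's observations. The surrounding iteration is an energy argument in the style of Frieze and Kannan [24].

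**Learning a Single Network.** Chen, Klivans, and Meka [5] use filtered second moments to learn bias-free ReLU networks. Diakonikolas et al. [7] grow a subspace from weakly correlated directions, and we use their type of potential. Damian, Lee, and Bruna [6] show that degree-two statistics also suffice for piecewise-linear functions with biases. Lemma 3 is a form of their observation, which we prove in full. Its algebraic step follows the independence argument for iterated integrals in [22].

## 7 CONCLUSION

We have shown that overlap between unknown subnetworks can replace local data. For ReLU tickets of bounded size and weights, with Gaussian inputs and independent additive noise, the optimal number of samples per client is logarithmic in the width of the base. It is attained in polynomial time with a fixed exponent. Explicit constants and heterogeneous input distributions remain open.

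## A PROOF OF THEOREM 1

We use two lemmas. The first estimates the population tensor, and the second extracts a direction from it.

**Lemma 1.** *Suppose that each client has a vector $r\in\mathbb R^D$ with $\|r\|\le1$, and supplies $2t$ conditionally independent observations with mean $r$ and second moment at most $2I$. Let $M=\mathbb E r^{\otimes t}$ and $\eta\in(0,1)$. With $(2^tD/\eta)^{O(1)}$ clients and operations, one can compute a representation of a tensor $\widehat M$ such that $\|\widehat M\|\le1$ and $\mathbb E\|\widehat M-M\|^2\le\eta^2$. The matrices $\Sigma_j$ of §3.3 can be computed within the same bound.*

*Proof.* Let $R=\lceil3t/\eta^2\rceil$. We construct matrices $Q_j=(Q_{j-1}\otimes I)U_j$, starting from $Q_0=1$. Each $U_j$ has at most $R$ orthonormal columns, and only the $U_j$ are stored.

Given $Q_{j-1}$, put
$$u_j=(Q_{j-1}^\top r^{\otimes(j-1)})\otimes r,\qquad C_j=\mathbb E u_ju_j^\top .$$
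Then $\operatorname{tr}C_j\le1$. Replacing the copies of $r$ by distinct observations gives two conditionally independent unbiased estimates of $u_j$. Each has conditional mean squared norm at most $2^tRD$. Average their symmetrized outer product over $N$ fresh clients to get $\widehat C_j$. The error $e_j=\|\widehat C_j-C_j\|$ satisfies $\mathbb Ee_j\le2^tRD/\sqrt N$.

Let $U_j$ contain the top $R$ eigenvectors of $\widehat C_j$, or all of them if there are fewer. Put $P_j=I-U_jU_j^\top$. The $(R+1)$-st eigenvalue of $C_j$ is at most $1/R$, so Weyl's inequality gives
$$\|P_jC_jP_j\|_{\rm op}\le1/R+2e_j .$$

For a random vector $w$ and a random scalar $\beta$, Cauchy–Schwarz gives $\|\mathbb E\beta w\|^2\le\|\mathbb Eww^\top\|_{\rm op}\,\mathbb E\beta^2$. Apply this to each coordinate of $r^{\otimes(t-j)}$ and sum. With $M_j=(Q_j^\top\otimes I)M$, we obtain
$$\|M_{j-1}\|^2-\|M_j\|^2=\big\|\mathbb E[P_ju_j\otimes r^{\otimes(t-j)}]\big\|^2\le1/R+2e_j .$$
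Summing over $j$ bounds $\|M-Q_tQ_t^\top M\|^2$.

Finally, average $Q_t^\top(z_1\otimes\dots\otimes z_t)$ over the observations of $N$ more clients, and project onto the unit ball to get $\bar h$. Set $\widehat M=Q_t\bar h$. Then
$$\mathbb E\|\widehat M-M\|^2\le\frac tR+\frac{2t\,2^tRD}{\sqrt N}+\frac{2^tR}{N},$$
which is at most $\eta^2$ for some $N=(2^tD/\eta)^{O(1)}$.

All contractions follow the recursion $h_0=1$, $h_j=U_j^\top(h_{j-1}\otimes z_j)$. Put $B_t=\bar h\bar h^\top$, and let $B_j$ be the partial trace over $\mathbb R^D$ of $U_{j+1}B_{j+1}U_{j+1}^\top$. Then
$$Y_jY_j^\top=(h_j^\top\otimes I)\,U_{j+1}B_{j+1}U_{j+1}^\top\,(h_j\otimes I).$$
Every matrix here has polynomial size. □

**Lemma 2.** *Fix an order-$t$ tensor with $\|\widehat M\|\le1$ and a vector $r$ with $X_0=\widehat M(r,\dots,r)\ne0$. Let $z_j=r+e_j+s\zeta_j$, where all the $e_j$ and $\zeta_j$ are independent, $e_j$ is centered with covariance at most $s^2I$, and $\zeta_j$ is standard Gaussian. Let $E$ be the event that $r^\top\Sigma_jr\le s^2$ for all $j<t$. Then*
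$$\Pr[E]^5\le(200s)^{2t}/X_0^2 .$$

*Proof.* Let $X_t=\widehat M(z_1,\dots,z_t)$. We show that $X_t$ is small on $E$, but is rarely small overall.

Since $\mathbb Ez_jz_j^\top\preceq rr^\top+2s^2I$,
$$\mathbb E\big[\|Y_{j+1}\|^2\mid z_1,\dots,z_j\big]\le\|Y_j\|^2\,(r^\top\Sigma_jr+2s^2),$$
where $Y_t=X_t$. The condition on $\Sigma_j$ is determined by $z_1,\dots,z_j$. Induction therefore gives
$$\mathbb E[\mathbf 1_EX_t^2]\le(3s^2)^t. \tag{2}$$

Next, we claim that whenever $\langle u,r\rangle\ne0$,
$$\mathbb E|\langle u,z_j\rangle|^{-1/2}\le10\,|\langle u,r\rangle|^{-1/2}. \tag{3}$$
Rescale $u$ so that $s\|u\|=1$ and $\mu=\langle u,r\rangle>0$. Then $\langle u,z_j\rangle=\mu+e+\zeta$, with $\mathbb E|e|\le1$ and $\zeta$ standard Gaussian. Let $\phi$ be the Gaussian density. On $[-\mu/2,\mu/2]$, the density of this sum is at most
$$\phi(\mu/4)+\phi(0)\Pr[|e|>\mu/4]\le1/\mu+1.6/\mu\le3/\mu .$$
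The left side of (3) is thus at most $(\mu/2)^{-1/2}+(3/\mu)\cdot4\sqrt{\mu/2}\le10\mu^{-1/2}$.

Put $X_j=\widehat M(z_1,\dots,z_j,r,\dots,r)$. Given $z_1,\dots,z_{j-1}$, we have $X_j=\langle u,z_j\rangle$ and $X_{j-1}=\langle u,r\rangle$ for a fixed $u$. Iterating (3) yields
$$\mathbb E|X_t|^{-1/2}\le10^t|X_0|^{-1/2}. \tag{4}$$

Hölder's inequality, (2), and (4) now give
$$\Pr[E]^5\le\mathbb E[\mathbf 1_EX_t^2]\,\big(\mathbb E|X_t|^{-1/2}\big)^4\le(3\cdot10^4s^2)^t/X_0^2. \qquad\square$$

*Proof of Theorem 1.* Set
$$\theta=\tau/2,\qquad s=\theta^7/200,\qquad K=\lfloor4/s^2\rfloor+1.$$
Let $t$ be the least even integer with $4K\theta^t\le\alpha$. Then $t=O(\log(1/\alpha))$ and $2^t\le\theta^{-t}\le4K/(\alpha\theta^2)$.

In each step, use Lemma 1 with $\eta=\theta^{5t}/2$. It applies because $\|r\|\le1$ and $(Z-\hat g)/2$ has second moment at most $2I$. Stopped clients keep their last residual. Estimate the correlations of the at most $4t/s^2$ candidates with total failure probability $\theta^t$. These choices give the stated resource bounds.

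Suppose that a client's estimates are all accurate. Each update then has $\langle v,g-\hat g\rangle\ge s/2$, so it decreases $\|g-\hat g\|^2$ by at least $s^2/4$. The projection cannot increase this distance. Hence the client stops within $K$ steps.

Fix a step and condition on the training of the earlier steps. Let $r'$ be an independent copy of $r$. Call $r$ *heavy* if
$$M(r,\dots,r)=\mathbb E_{r'}\langle r,r'\rangle^t\ge\theta^{4t},$$
and *light* otherwise.

*Light residuals.* Since $t$ is even,
$$\big\|\mathbb E[\mathbf 1_{\rm light}\,r^{\otimes t}]\big\|^2\le\mathbb E[\mathbf 1_{r\text{ light}}\langle r,r'\rangle^t]\le\theta^{4t}.$$
So $\mathbb E[\mathbf 1_{\rm light}\langle a,r\rangle^t]\le\theta^{2t}$ whenever $\|a\|\le1$. Markov's inequality gives
$$\Pr[r\text{ is light and }|\langle a,r\rangle|>\theta]\le\theta^t. \tag{5}$$

*Heavy residuals.* Except with probability $\theta^t$ over training, $\|\widehat M-M\|\le\theta^{4t}/2$. In that case every heavy $r$ has $X_0\ge\theta^{4t}/2$, and Lemma 2 gives $\Pr[E]^5\le4\theta^{6t}\le\theta^{5t}$.

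Outside $E$, some $\Sigma_j$ has $r^\top\Sigma_jr>s^2$. Its eigenvalues below $s^2/2$ contribute at most $s^2/2$, and its trace is one. So some candidate has $\langle v,r\rangle>s/2$, and a client with accurate estimates does not stop.

Consequently, $|\langle a,g-\hat g\rangle|>\tau$ at the end requires one of four events at some step: an inaccurate estimate, an inaccurate $\widehat M$, the event $E$ for a heavy residual with accurate $\widehat M$, or the event in (5). The first three do not depend on $a$, and (5) is uniform in $a$. The expected supremum is therefore at most $4K\theta^t\le\alpha$. □

## B SECOND MOMENTS OF RELU TICKETS

Choose $L=L(k)\ge1$ such that every $\varphi\in\mathcal N_k$ is $L$-Lipschitz and has $|\varphi(0)|\le L$. Put $H=L\sqrt k$.

**Lemma 3.** *Let $h:\mathbb R^k\to\mathbb R$ be continuous, nonconstant, and affine on each of finitely many polyhedral pieces. For $u\sim N(0,I_k)$, the function $\lambda\mapsto\mathbb E[(\|u\|^2-k)e^{\mathrm i\lambda h(u)}]$ is not identically zero.*

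*Proof.* Suppose that it vanishes. Write $h(u)=\langle m_j,u\rangle+c_j$ on the full-dimensional piece $P_j$. Gaussian integration by parts rewrites the expectation as $\mathrm i\lambda\,\mathbb E[\langle u,\nabla h\rangle e^{\mathrm i\lambda h}]$, and $\langle u,\nabla h\rangle=h-c_j$ on $P_j$. By uniqueness of Fourier transforms, for almost every real $t$,
$$\sum_{j:\,m_j\ne0}(t-c_j)\exp\!\Big(-\frac{(t-c_j)^2}{2\|m_j\|^2}\Big)\,g_j(t)=0. \tag{6}$$
Here $g_j(t)\ge0$ is $\|m_j\|^{-1}$ times the standard Gaussian measure of the slice $P_j\cap\{h=t\}$, projected onto $m_j^\perp$. Since $h$ is nonconstant, some $g_j$ is positive on an open interval. We show that (6) is impossible there.

Let $\mathcal Q=\{at^2+bt:a>0,\ b\in\mathbb R\}$. For finite words $w$ over $\mathcal Q$, define entire functions by
$$I_\emptyset=1,\qquad I_{Qw}(t)=\int_0^te^{-Q}I_w .$$

*Step 1: slices are iterated integrals.* Let $P(t)=\{y\in\mathbb R^p:\langle n_i,y\rangle\le\ell_i(t)\text{ for all }i\}$, with finitely many affine functions $\ell_i$. We claim that every open interval has an open subinterval on which the Gaussian measure $\gamma_p(P(t))$ is a finite linear combination of the $I_w$.

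We use induction on $p$. For $p=0$, the measure is piecewise constant. For $p\ge1$, pass to a subinterval on which $P(t)$ always has empty interior, or always has nonempty interior. The first case is trivial. In the second, shrink the interval and drop redundant constraints so that the $n_i$ are distinct unit vectors. The measure is Lipschitz in $t$, and moving the facets gives, almost everywhere,
$$\frac{d}{dt}\gamma_p(P(t))=\sum_i\ell_i'\,\phi(\ell_i(t))\,\gamma_{p-1}(F_i(t)).$$
The projected facet $F_i(t)\subset n_i^\perp$ is a polyhedron of the same form. Each nonzero factor $\ell_i'\phi(\ell_i)$ is a constant multiple of $e^{-Q}$ for some $Q\in\mathcal Q$. The claim follows by induction and integration.

*Step 2: the iterated integrals are independent.* Let $\mathbb F$ be the field generated over $\mathbb C$ by $t$ and the functions $e^{at^2+bt}$ with $a,b\in\mathbb R$. We claim that the $I_w$ are linearly independent over $\mathbb F$.

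Otherwise, take a nontrivial relation $\sum f_wI_w=0$. Choose it to minimize first the largest word length $m$, and then the number of words of that length. Necessarily $m\ge1$. Normalize so that $f_{Q_0w_0}=1$ for some word $Q_0w_0$ of length $m$. Differentiation gives
$$\sum_w\Big(f_w'+\sum_Qe^{-Q}f_{Qw}\Big)I_w=0 .$$
This relation has fewer words of length $m$, so it is trivial. Thus the coefficients of the words of length $m$ are constants, and $\sum_Qf_{Qw_0}e^{-Q}=-f_{w_0}'$ has an antiderivative in $\mathbb F$.

The exponentials $e^{at^2+bt}$ are linearly independent over $\mathbb C[t]$. Hence, for any character $\chi$ of the additive group of exponents, the map $e^P\mapsto\chi(P)e^P$ defines an automorphism of $\mathbb F$ that commutes with differentiation. Choose $\chi$ to separate the finitely many exponents in our sum. Applying its powers and inverting a Vandermonde matrix shows that $e^{-Q_0}$ itself has an antiderivative in $\mathbb F$. This contradicts Liouville's theorem that $e^{-t^2}$ has no elementary antiderivative [23].

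*Step 3: conclusion.* Take a subinterval on which one $g_j$ is positive and Step 1 applies to all of them. Expand the $g_j$ in (6). By Step 2, the coefficient of each $I_w$ vanishes. Distinct pairs $(c_j,\|m_j\|)$ give exponentials that are independent over $\mathbb C[t]$. So the $g_j$ sharing any one pair sum to zero on the subinterval. This is impossible, since all are nonnegative and one is positive. □

**Lemma 4.** *For every client, subspace, and filter, $\|G_\psi\|\le1$ and $Z_\psi$ has covariance at most $I$. For a ticket, $G=G_\psi$ also satisfies*
$$\|Gb\|\le L\|A_S\Pi b\|\quad\text{for all }b. \tag{7}$$
*Hence $G$ has rank at most $k$, and every $v=Gw$ with $\|w\|\le1$ satisfies*
$$\max_j|\langle a_j,v\rangle|\ge\|v\|^2/H. \tag{8}$$

*Proof.* We have $|\psi|\le1$ and $\operatorname{Var}(x^\top Bx)\le2\|B\|^2$. Thus $\mathbb E\langle B,Z_\psi\rangle^2\le\|B\|^2$, which proves the first statement.

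Gaussian integration by parts along $\Pi b$ gives
$$\sqrt2\,b'^\top Gb=\mathbb E[(\partial_{\Pi b}\psi)\,\langle b',\Pi x\rangle].$$
Along this direction $x_V$ is constant, so $|\partial_{\Pi b}\psi|\le L\|A_S\Pi b\|$. This proves (7).

Finally, $G$ is symmetric and $\Pi v=v$. Therefore $\|v\|^2=w^\top Gv\le L\|A_Sv\|$, which gives (8). □

**Lemma 5.** *There are $\kappa\in(0,1]$ and a mesh size for $\Psi$, both depending only on $k$ and $\varepsilon$, with the following property. For every ticket and every subspace $V$ of dimension at most $T$,*
$$\|f-\mathbb E[f\mid x_V]\|_2^2\ge\varepsilon/4\quad\Longrightarrow\quad\max_{\psi\in\Psi}\|G_\psi\|_{\rm op}\ge\kappa .$$
*In particular, $\kappa$ does not depend on $T$.*

*Proof.* Write $A_S\Pi x=Bu$ and $A_S(I-\Pi)x=B'v$. Here $u,v\in\mathbb R^k$ are independent standard Gaussians, and $\|B\|,\|B'\|\le\sqrt k$. We obtain them from orthonormal bases of the two row spaces, padding with independent dummy coordinates when necessary. Put $h(u,v)=\varphi(Bu+B'v)$ and
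$$\Xi(\omega,\lambda)=\mathbb E\big[(\|u\|^2-k)\,e^{\mathrm i\langle\omega,v\rangle+\mathrm i\lambda h}\big].$$

The weights of $\varphi$ and the matrices $B,B'$ range over a compact set. The condition $\mathbb E\operatorname{Var}(h\mid v)\ge\varepsilon/4$ defines a closed subset, and $\max_{\|(\omega,\lambda)\|\le1}|\Xi|$ is continuous on it. Both facts follow from dominated convergence.

This maximum is positive. Indeed, $\Xi$ is real analytic because $h$ is Lipschitz. If it vanished on the ball, it would vanish everywhere. Fourier uniqueness in $v$ and continuity would then give $\mathbb E_u[(\|u\|^2-k)e^{\mathrm i\lambda h(u,v)}]=0$ for all $v$ and $\lambda$. By Lemma 3, $h$ would not depend on $u$, a contradiction. So the maximum is at least some $\kappa_0(k,\varepsilon)\in(0,1]$.

Take a maximizer. Setting its dummy frequencies to zero cannot decrease $|\Xi|$, so we may regard $\omega$ as a vector in $V$. The noise multiplies the transform by $\mathbb Ee^{\mathrm i\lambda\xi}$, whose modulus is at least $1-\lambda^2/2\ge1/2$. Coordinates on which $h$ does not depend contribute zero both to $\Xi$ and to $\operatorname{tr}G_\psi$. Taking the real or imaginary part therefore gives a filter with $|\operatorname{tr}G_\psi|\ge\kappa_0/4$. By the rank bound, $\|G_\psi\|_{\rm op}\ge\kappa_0/(4k)$.

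Set $\kappa=\kappa_0/(8k)$. Cauchy–Schwarz gives $\|G_\psi-G_{\psi'}\|^2\le\mathbb E(\psi-\psi')^2$, and $(\mathbb Ey^2)^{1/2}\le L+H+1$. Hence a net of mesh $\kappa/(L+H+2)$ suffices. □

## C PROOF OF THEOREM 2

Fix a stage and a filter, and condition on the earlier lists. Regard the current subspace as part of the client. By Lemma 4, equation (1) defines a source in dimension $d^2$. Below, "ticket" refers to a fixed matrix $A$, which the protocol never uses. Define
$$\nu(\beta)=\beta^8/(16H^5).$$

**Lemma 6.** *Let $\beta\in(0,1]$ and $\delta'\in(0,1/2)$. The server can compute a list of $O_{k,\beta}(n/\delta')$ unit vectors such that the following holds for a fresh client, except with probability $\delta'$. If the client is a ticket, then for every $v=Gw$ with $\|w\|\le1$ and $\|v\|\ge\beta$, some listed $b$ has $|\langle b,v\rangle|\ge\nu(\beta)$.*

*The computation uses $O_{k,\beta}(\log(2n/\delta'))$ observations per client and $O_{k,\beta}((2nd/\delta')^{O(1)})$ clients and operations, with an absolute exponent.*

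*Proof.* Set
$$\beta_1=\beta^2/H,\qquad\beta_2=\beta_1^4/(4H),\qquad J=\lceil8n/(\beta_1^2\delta')\rceil .$$
Train the denoiser with $\tau=\beta_2/(2\sqrt k)$ and $\alpha=\delta'/(2Jkn)$. Apply it to $J$ fresh anchors, whose true matrices are $G_1,\dots,G_J$. List the right singular vectors of each $\widehat G_l$ whose singular values are at least $\beta_2/4$. Since $\|\widehat G_l\|\le1$, each anchor contributes at most $16/\beta_2^2$ vectors. Theorem 1 gives the resource bounds.

*Few clients are isolated.* Consider the anchors together with the fresh client. Call one of them *isolated* if it is a ticket and has a witness $v_i=G_iw_i$ such that $\|w_i\|\le1$, $\|v_i\|\ge\beta$, and
$$\|G_lv_i\|<\beta_1^2/2\quad\text{for every other ticket }l .$$
Witnesses have norm at most one. Those of distinct isolated clients satisfy $\langle v_i,v_l\rangle\le\|G_lv_i\|<\beta_1^2/2$. By (8), each has inner product at least $\beta_1$ with one of the $2n$ vectors $\pm a_j$.

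If $p$ witnesses share that vector, then
$$p^2\beta_1^2\le\Big\|\sum v_i\Big\|^2\le p+p^2\beta_1^2/2,$$
so $p\le2/\beta_1^2$. Thus at most $4n/\beta_1^2$ of the $J+1$ clients are isolated. By exchangeability, the fresh client is isolated with probability at most $\delta'/2$.

*The anchors are accurate in the needed directions.* Condition on the fresh client being a given ticket. Take an orthonormal basis $(e_p)$ of the range of its matrix $G$, which has at most $k$ elements. The matrices $a_je_p^\top$ do not depend on the anchors or on the denoiser. By Theorem 1 and a union bound, except with probability $\delta'/2$,
$$|a_j^\top(G_l-\widehat G_l)e_p|\le\tau\quad\text{for all }j,l,p .$$
It follows that $|a_j^\top(G_l-\widehat G_l)v|\le\beta_2/2$ for every $v$ in the range of $G$ with $\|v\|\le1$.

Suppose that neither failure occurs, and let $v$ be as in the statement. Some anchor $l$ is a ticket with $\|G_lv\|\ge\beta_1^2/2$. Applying (8) to that anchor gives $|a_j^\top G_lv|\ge\beta_2$ for some $j$. Hence $\|\widehat G_lv\|^2\ge\beta_2^2/4$.

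The unlisted singular vectors contribute at most $\beta_2^2/16$ to this quantity, and the squared singular values sum to at most one. So some listed $b$ has $|\langle b,v\rangle|\ge\beta_2/4=\nu(\beta)$. □

*Proof of Theorem 2.* Take $\kappa$ from Lemma 5 and set
$$\rho=\nu(\nu(\kappa))/3,\qquad T=\lfloor kL^2/\rho^2\rfloor+1 .$$
Then fix the net $\Psi$. All these objects depend only on $k$ and $\varepsilon$.

For each stage and filter, apply Lemma 6 twice, with $\beta=\kappa$ and $\beta=\nu(\kappa)$, and with $\delta'=\delta/(8T|\Psi|)$. Let $\mathcal L_i$ be the union of the lists of stage $i$. Let the estimates of each pruning stage fail with probability at most $\delta/(4T)$. Except with probability $\delta/2$, all these guarantees hold for the new client. Assume that they do, and that the client is a ticket.

*The client stops.* If it keeps $b$, then $\|G_\psi b\|\ge\rho$ for some filter. By (7),
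$$\|A_S\Pi b\|\ge\rho/L,\qquad\text{and hence}\qquad\|\Pi b\|\ge\rho/H. \tag{9}$$
The potential $\|A_S\Pi\|^2$ starts at most $k$. Keeping $b$ decreases it by $\|A_S\Pi b\|^2/\|\Pi b\|^2\ge\rho^2/L^2$. So the client stops within $T$ stages.

*It stops only when its subspace is adequate.* Suppose that $\|f-\mathbb E[f\mid x_V]\|_2^2\ge\varepsilon/4$. By Lemma 5, some filter and unit vector $e$ have $\|G_\psi e\|\ge\kappa$. The first list contains $b$ with $|\langle b,G_\psi e\rangle|\ge\nu(\kappa)$. By symmetry, $\|G_\psi b\|\ge\nu(\kappa)$. The second list then contains $b'$ with $|b'^\top G_\psi b|\ge3\rho$, so the client does not stop. Its final subspace therefore satisfies
$$\|f-\mathbb E[f\mid x_V]\|_2^2<\varepsilon/4. \tag{10}$$

*A fixed set of output networks suffices.* By (9), the Gram matrix of the kept vectors has determinant at least $(\rho/H)^{2T}$. Its eigenvalues are at most $T$, so they are at least $c_1=(\rho/H)^{2T}T^{-T}$. Consequently $\mathbb E[f\mid x_V]=F^*(q(x))$, where $F^*$ is $Hc_1^{-1/2}$-Lipschitz and $|F^*(0)|\le L+H$.

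Let $\mu$ be the sum, over $0\le r\le T$, of the laws $N(0,TI_r)$ padded with zeros. The eigenvalue bounds show that the law of $q(x)$ is at most $(T/c_1)^{T/2}\mu$. The possible functions $F^*$ form a totally bounded subset of $L^2(\mu)$, by Arzelà–Ascoli and their common linear growth bound.

Hornik's theorem [20] states that one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure. Apply it to the activation $\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. We obtain a finite set $\mathcal F$ of bounded ReLU networks, depending only on $k$ and $\varepsilon$, that always contains an $F$ with $\|F(q)-F^*(q)\|_2^2\le\varepsilon/4$. By (10) and orthogonality, $\|F(q)-f\|_2^2\le\varepsilon/2$.

For each $F\in\mathcal F$, the client estimates
$$\mathbb E[F(q)^2-2yF(q)]=\|F(q)-f\|_2^2-\|f\|_2^2$$
within $\varepsilon/4$, and selects the smallest estimate. The variances are bounded in terms of $k$ and $\varepsilon$. So $C\log(2/\delta)$ samples give total failure probability $\delta/2$, and otherwise the selected predictor has squared error at most $\varepsilon$. This proves item 4.

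*Resources.* There are $2T|\Psi|$ applications of Lemma 6, so the lists contain at most $Cn/\delta$ vectors in total. Each pruning stage estimates $|\Psi||\mathcal L_i|^2$ means of variance at most one, which takes $C\log(2n/\delta)$ samples. A training client runs at most $T$ such stages and takes part in one application of Lemma 6. This proves items 1 and 2. The construction of §3.2 proves item 3. □

## D PROOF OF THEOREM 3

*Proof.* Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. By a union bound, there are unit vectors $a_1,\dots,a_n$ with all pairwise inner products at most $1/2$.

Let a client choose $j$ uniformly and use $f_j(x)=\mathrm{ReLU}(\langle a_j,x\rangle)$, with noise $N(0,1)$. Since $\mathbb E[f_j(x)x]=a_j/2$, Bessel's inequality gives $\|f_i-f_j\|_2\ge\|a_i-a_j\|/2\ge1/2$ for $i\ne j$. A predictor with squared error at most $1/20$ therefore identifies $j$.

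The KL divergence of one sample from a sample with a pure-noise label is $\mathbb Ef_j^2/2=1/4$. Thus $m$ samples carry at most $m/4$ nats about $j$, and the other clients are independent of $j$. Fano's inequality gives
$$\frac12\le\frac{m/4+\ln2}{\ln n},$$
that is, $m\ge2\ln(n/4)$. □
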